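# Does Weight Perturbation Raise Predictive Entropy? Sharp Bounds for the Noisy Softmax

Claude

*Autonomous unpublished manuscript*

**Abstract.** The out-of-distribution detector TULiP converts a bound on training fluctuations into a score. It adds noise of matching variance to the logits and takes the entropy of the averaged softmax. We ask whether this score grows with the variance, and how far it can fall when it does not. For a linearized network, the answer is governed by the condition number $\kappa$ of the tangent kernel at the test point. The score is monotone for all logits if and only if $\kappa=1$. For $\kappa>1$, the worst case retains asymptotically the fraction $|\alpha-1|/(|\alpha-1|+\alpha(\kappa-1))$ of the Rényi entropy of order $\alpha$. Shannon entropy, which TULiP uses, is the only order at which no positive fraction is guaranteed. It can fall from $h$ to $(1+o(1))\log h/(\kappa-1)$, and no further. The bounds are uniform in the number of classes and in the strength of the noise. Shuffling the coordinates of the noise restores monotonicity for every network.

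## 1 Introduction

Many out-of-distribution (OOD) detectors score an input by the entropy of an averaged prediction. TULiP, proposed by Zhang, Wu, Wada and Kanamori [17], is a post-hoc detector of this kind. From a bound on the fluctuations of linearized training, it computes a variance $S$ for the test point $z$. It then perturbs the weights, rescales the resulting change $\xi$ of the logits $f$ to total variance $S$, and estimates the entropy of

$$p=\mathbb E\,[\operatorname{softmax}(f+\xi)]. \tag{1}$$

For a linearized network, $\xi$ is Gaussian, with covariance proportional to the neural tangent kernel (NTK) $\Theta(z,z)$.

The score reflects the bound faithfully only if it grows with $S$. Zhang et al. observe in experiments that the perturbation moves predictions towards the uniform distribution, and with two classes this is easy to prove. With more classes there is an obstacle. Variance matching fixes the size of the noise but not its shape, and classes with noisier logits can take probability from the rest. This leads to our question:

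*When does a larger uncertainty bound give a larger entropy, and how much entropy can the perturbation destroy when it does not?*

We answer it in terms of the condition number $\kappa$ of $\Theta(z,z)$.

(i) Exchangeable noise flattens every prediction monotonically in the majorization order. Among Gaussian noises, only those with $\kappa=1$ never lower the entropy.

(ii) For every $\kappa>1$ and every Rényi order, we determine the asymptotic worst-case entropy of (1), with its exact leading constant. The Shannon case is logarithmic, and all other cases are linear.

(iii) We bound the maximum softmax probability by an explicit formula, which is attained within a factor $1-1/e$ for every number of classes and every $\kappa$.

Sec. 2 reviews earlier work, and Sec. 3 states the results. Sec. 4 draws consequences for the algorithm, and Sec. 5 constructs the extremal examples. The remaining proofs are in Appendix A.

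## 2 Related Works

**Averaged Predictions.** MacKay [13] described how averaging over a Gaussian logit moves a binary prediction towards $1/2$. Kristiadi et al. [8] used the probit approximation of this effect to bound the confidence of binary ReLU classifiers. With more classes, the integral (1) is usually sampled or approximated, for example by a softmax with adapted temperatures [12]. Our results concern the integral itself.

**Entropy Scores and Majorization.** Common OOD scores include the maximum softmax probability [6], Shannon entropy and generalized entropies [11]. The closest earlier result is that of Mattei and Loureiro [15]: temperature scaling is monotone in the majorization order, and hence for all Rényi entropies. They also point out that averaging can break majorization. We identify the Gaussian averages for which monotonicity holds, and we quantify its failure for the others. We know of no earlier sharp bound of this kind. That exchangeable noise preserves the ranking of the classes is known in discrete choice theory [5], and transposition arguments like ours are standard in majorization theory [14].

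**Gaussian Tools.** We use Ehrhard's inequality [4] and Kwapień's bound on medians [9]. Lemma 2 is an anisotropic relative of the dilation inequality of Landau and Shepp [10], and we make no claim of priority for it. One step of Lemma 4 is the information-usage bound of Russo and Zou [16]; see also [2] for recent bounds on Gaussian soft maxima. Our examples are two-species versions of Derrida's random energy model [3].

## 3 Theoretical Framework

### 3.1 Preliminaries: The Surrogate Prediction

Fix a test point $z$ with logits $f\in\mathbb R^n$, $n\ge2$, and let $q=\operatorname{softmax}(f)$. For a covariance matrix $C$, put

$$p(C)=\mathbb E\,[\operatorname{softmax}(f+\xi)],\qquad \xi\sim\mathcal N(0,C).$$

TULiP draws weight noise $v\sim\mathcal N(0,\epsilon^2I)$. In a linearized network this changes the logits by $\nabla_\theta f(z)v$, which has covariance $\epsilon^2\Theta(z,z)$. After rescaling, and in the limit of many samples, the averaged prediction of [17, Alg. 1] is therefore $p(C)$ with

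$$C=\frac{S}{\operatorname{Tr}\Theta(z,z)}\,\Theta(z,z),\qquad S\ge0. \tag{2}$$

The softmax ignores multiples of the all-ones vector $\mathbf 1$. We discard the trivial case in which $\xi$ is always such a multiple, and define

$$\kappa(C)=\frac{\max x^\top Cx}{\min x^\top Cx}\in[1,\infty],$$

where $x$ ranges over unit vectors orthogonal to $\mathbf 1$. In (2), this number does not depend on $S>0$.

**Notations.** Logarithms are natural, and $\Phi$ is the standard normal distribution function. The Rényi entropy is

$$H_\alpha(p)=\frac1{1-\alpha}\log\sum_ip_i^\alpha .$$

Its limiting cases are the Shannon entropy $H_1$ and $H_\infty(p)=-\log p_{\max}$, where $p_{\max}=\max_ip_i$. It is non-increasing in $\alpha\in(0,\infty]$.

For probability vectors, $p\prec q$ means that for every $k$, the $k$ largest entries of $p$ sum to at most the $k$ largest entries of $q$. This implies $\sum_i g(p_i)\le\sum_i g(q_i)$ for convex $g$, and $H_\alpha(p)\ge H_\alpha(q)$ for all $\alpha$ [14].

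### 3.2 Monotonicity of the Score

We use two assumptions on the noise, one at a time.

**A1. (Exchangeability)** The law of $\xi$ is invariant under permutations of the coordinates.

**A2. (Conditioning)** $\xi\sim\mathcal N(0,C)$ with $\kappa(C)\le\kappa<\infty$.

**Theorem 1.** *(a) Under A1, let $p_\gamma=\mathbb E[\operatorname{softmax}(f+\gamma\xi)]$. Then $f_i\ge f_j$ implies $p_{\gamma,i}\ge p_{\gamma,j}$, and*

$$p_{\gamma'}\prec p_\gamma\qquad\text{whenever }0\le\gamma\le\gamma'.$$

*(b) Fix a covariance $C$ and an order $\alpha\in(0,\infty]$. The following are equivalent:*

1. *$\kappa(C)=1$;*
2. *for every $f$, the function $t\mapsto H_\alpha(p(tC))$ is non-decreasing on $[0,\infty)$;*
3. *for every $f$, $H_\alpha(p(C))\ge H_\alpha(q)$.*

*Proof.* See Sec. A.2. Under A1, the net flow of probability between two classes always goes to the one with the lower logit. The converse reduces to three classes. ∎

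The infinite-width NTK of a fully connected network is a multiple of the identity on the outputs [7]. In that limit the score is therefore monotone in $S$. The empirical NTK used in practice need not have this symmetry.

### 3.3 Bounding the Loss of Entropy

For $\alpha\ne1$ and $t\ge0$, define

$$c(\alpha,\kappa)=\frac{|\alpha-1|}{|\alpha-1|+\alpha(\kappa-1)},\qquad c(\infty,\kappa)=\frac1\kappa,\qquad D(t)=11\bigl(1+\sqrt{2\kappa t}\bigr)e^{(\kappa-1)t}.$$

**Theorem 2.** *Under A2, the following hold for every $n$ and $f$, with $p=p(C)$.*

*(a) For $1<\alpha<\infty$,*

$$\sum_ip_i^{\alpha\kappa}\le\sum_iq_i^\alpha. \tag{3}$$

*Consequently, for $1<\alpha\le\infty$,*

$$H_\alpha(p)\ge H_{\alpha\kappa}(p)\ge c(\alpha,\kappa)H_\alpha(q).$$

*(b) With $a=H_1(p)$,*

$$H_1(q)\le1+a+aD(a).$$

*(c) For $0<\alpha<1$, with $a=H_\alpha(p)$,*

$$H_\alpha(q)\le a+\frac{\log2+\alpha\log D(a)}{1-\alpha}.$$

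*Proof.* Part (a) is proved in Sec. A.3. It bounds each $p_i$ from above by comparison with isotropic noise, and then applies Theorem 1. Parts (b) and (c) are proved in Sec. A.4. They rest on a lower bound for $p_i$: noise can suppress an unlikely class substantially only by making $H_1(p)$ large. ∎

All three bounds are sharp at leading order. To state this, let $E_{\alpha,\kappa}(h)$ be the infimum of $H_\alpha(p(C))$ over all $n$, all $f$ with $H_\alpha(q)\ge h$, and all $C$ with $\kappa(C)\le\kappa$.

**Theorem 3.** *Fix $\kappa>1$ and $\alpha\in(0,\infty]$. As $h\to\infty$,*

$$E_{\alpha,\kappa}(h)=(1+o(1))\begin{cases}c(\alpha,\kappa)\,h,&\alpha\ne1,\\[4pt]\dfrac{\log h}{\kappa-1},&\alpha=1.\end{cases}$$

*Proof.* For $\alpha>1$, the lower bound is Theorem 2(a). Part (b) gives $\log h\le(\kappa-1)a+O(\log(2+a))$, and part (c) gives $h\le a/c(\alpha,\kappa)+O(\log(2+a))$. These yield the other two lower bounds. The matching examples are in Sec. 5.1. ∎

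For each fixed $\alpha\ne1$, the retained fraction tends to $1$ as $\kappa\to1$. For Shannon entropy it is $0$ for every $\kappa>1$.

**Confidence.** For the maximum softmax probability we can be more precise. Put $\psi(x)=\Phi(\Phi^{-1}(x)/\sqrt\kappa)$.

**Proposition 1.** *Under A2,*

$$p(C)_{\max}\le\begin{cases}\psi(q_{\max}),&q_{\max}\le1/2,\\ q_{\max},&q_{\max}\ge1/2.\end{cases}$$

*For uniform $q$, every $n\ge2$ and every $\kappa\ge1$, the supremum of $p(C)_{\max}$ under A2 is at least $(1-1/e)\,\psi(1/n)$.*

*Proof.* See Sec. A.3 for the bound and Sec. 5.2 for the example. ∎

For instance, with $\kappa=4$, a confidence of $0.01$ can rise above $0.07$ but never to $0.13$.

**Two Noise Levels.** An approximate form of monotonicity also holds between positive values of $S$.

**Corollary 1.** *Under A2, for $1<\alpha\le\infty$ and $0\le t\le t'$,*

$$H_\alpha(p(t'C))\ge c(\alpha,\kappa^2)\,H_\alpha(p(tC)).$$

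*Proof.* See Sec. A.3. ∎

## 4 Implementation

### 4.1 Restoring Monotonicity

Theorem 1(a) needs neither Gaussian noise nor linearization. Its hypothesis can be enforced after TULiP's forward passes, as in Alg. 1.

> **Algorithm 1.** Shuffled surrogate samples.
>
> **Input:** logits $f$; the logit increments $\Delta_1,\dots,\Delta_M$ and the scale $\gamma$ computed by TULiP; a number of shuffles $M'$.
>
> 1. For $l=1,\dots,M'$, draw a uniform index $j\le M$ and a uniform permutation $\pi$ of the classes, and set $g_l=f+\gamma\,\pi\Delta_j$.
> 2. Return the entropy of $\frac1{M'}\sum_l\operatorname{softmax}(g_l)$.

Shuffling preserves the length of each increment and needs no further forward passes. Given the increments, the shuffled noise satisfies A1. In the limit $M'\to\infty$, the score is therefore non-decreasing in $\gamma$, and the ranking of the classes is preserved. This holds for every network, every $\epsilon$ and every $M$. The price is that the noise no longer records which classes are uncertain.

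### 4.2 Certifying the Unshuffled Score

Suppose the last layer is $f=W\phi(z)+b$. Its parameters contribute $(1+\|\phi(z)\|^2)I$ to the NTK, and the other layers contribute a positive semi-definite matrix. Hence A2 holds for (2) with

$$\kappa=\frac{\|\Theta(z,z)\|}{1+\|\phi(z)\|^2}.$$

Perturbing only the last layer gives $\kappa=1$ at any width.

## 5 Worst-Case Examples

### 5.1 Upper Bounds in Theorem 3

Fix $\kappa>1$. Split the classes into a group $A$ of size $k\ge2$ and a group $B$ of size $m$. For $0<w<1$, let $q_i=w/k$ on $A$ and $q_i=(1-w)/m$ on $B$. Take independent centered Gaussian noise with variance $\kappa\sigma^2$ on $A$ and $\sigma^2$ on $B$, where

$$\sigma^2=2\kappa\log k.$$

Then A2 holds, and $p$ is constant on each group. Write $p_B=\sum_{i\in B}p_i$.

**Lemma 1.** *As $k\to\infty$, $p_B\le w^{-1}k^{1-\kappa+o(1)}$, uniformly in $m$ and $w$.*

*Proof.* Put $\lambda=\sqrt\kappa\,\sigma=\kappa\sqrt{2\log k}$. Write the noise on $A$ as $\lambda Z_1,\dots,\lambda Z_k$ with independent standard normals $Z_j$, and let $Z^*=\max_jZ_j$. In the denominator of the softmax, keep only the largest term from $A$. By independence,

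$$p_B\le e^{\sigma^2/2}\,\frac kw\,\mathbb Ee^{-\lambda Z^*}=\frac{k^{\kappa+1}}w\,\mathbb Ee^{-\lambda Z^*}.$$

Fix $0<\delta<1$ and let $t=(1-\delta)\sqrt{2\log k}$. On the event $Z^*\le t$, we have $Z_2,\dots,Z_k\le t$ and $e^{-\lambda Z^*}\le e^{-\lambda Z_1}$. Hence

$$\mathbb Ee^{-\lambda Z^*}\le e^{-\lambda t}+e^{\lambda^2/2}\Phi(t)^{k-1}\le k^{-2\kappa(1-\delta)}+k^{\kappa^2}e^{-(k-1)\Phi(-t)}.$$

By the tail bound (4) below, $(k-1)\Phi(-t)\ge k^\delta$ for large $k$, so the second term is negligible. Since $\delta$ is arbitrary, the claim follows. ∎

**Order $\alpha=1$.** Fix $\varepsilon>0$ and take

$$k=\lceil h^{(1+\varepsilon)/(\kappa-1)}\rceil,\qquad w=1/\log k,\qquad m=\lceil e^{h/(1-w)}\rceil.$$

Then $H_1(q)\ge(1-w)\log m\ge h$. Lemma 1 gives $p_B\log m\le h^{-\varepsilon+o(1)}$, so

$$H_1(p)\le\log2+\log k+p_B\log m=\frac{1+\varepsilon}{\kappa-1}\log h+O(1).$$

Now let $\varepsilon\to0$. In this example $\log n=(1+o(1))h$, so the entropy falls from nearly its maximum $\log n$ to order $\log\log n$.

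**Orders $\alpha<1$.** Write $c=c(\alpha,\kappa)$, and take $w=1/2$, $m=\lceil2^{\alpha/(1-\alpha)}e^h\rceil$ and $k=\lceil e^{ch}\rceil$. Then $\sum_iq_i^\alpha\ge2^{-\alpha}m^{1-\alpha}$, so $H_\alpha(q)\ge h$. Since $(1-\alpha)-\alpha(\kappa-1)c=(1-\alpha)c$, Lemma 1 gives

$$\sum_ip_i^\alpha\le k^{1-\alpha}+m^{1-\alpha}p_B^\alpha\le e^{(1-\alpha)ch+o(h)}.$$

Thus $H_\alpha(p)\le ch+o(h)$.

**Orders $\alpha>1$.** Put $\alpha'=\alpha/(\alpha-1)$, with $\alpha'=1$ if $\alpha=\infty$. Fix $0<\varepsilon<\kappa-1$ and take $w=k^{1-\kappa+\varepsilon}$. Then $p_B\to0$ as $k\to\infty$, so $H_\alpha(p)\le\log k+o(1)$, uniformly in $m$. For fixed $k$,

$$\lim_{m\to\infty}H_\alpha(q)=\log k+\alpha'\log\frac1w=\bigl(1+\alpha'(\kappa-1-\varepsilon)\bigr)\log k.$$

Choose the least $k$ for which this limit exceeds $h$, and then choose $m$ large. Since $1/c(\alpha,\kappa)=1+\alpha'(\kappa-1)$, letting $\varepsilon\to0$ completes the proof of Theorem 3. ∎

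### 5.2 The Example in Proposition 1

Take $f=0$ and $C=t\operatorname{diag}(\kappa,1,\dots,1)$. As $t\to\infty$,

$$p_1\to\mathbb P\Bigl(\sqrt\kappa Z_1>\max_{j\ge2}Z_j\Bigr)=\mathbb E\,\psi(V),$$

where $V=\Phi(-\max_{j\ge2}Z_j)$ is the minimum of $n-1$ independent uniform variables. The function $\psi$ is increasing, vanishes at $0$, and is concave on $[0,1/2]$ (Sec. A.1). Hence $\psi(V)\ge\psi(1/n)\min(1,nV)$. Finally,

$$\mathbb E\min(1,nV)=n\int_0^{1/n}(1-x)^{n-1}dx=1-(1-1/n)^n\ge1-1/e.\qquad∎$$

## 6 Conclusion

We have determined when Gaussian logit noise always raises predictive entropy, and the asymptotic worst case when it does not. For TULiP, the score is monotone in the uncertainty bound for all logits exactly when the tangent kernel is isotropic on logit differences.

The results have limits. Our examples are worst cases, and Theorem 3 is asymptotic, so it involves many classes. We ran no experiments and make no claim about benchmark accuracy. The guarantees concern the exact average (1). With $M$ independent samples, the Shannon collapse persists in expectation, by concavity. The lower bounds do not persist, because under very strong noise the sampled entropy tends to at most $\log M$. We have not determined the lower-order terms in Theorem 3, or whether $\kappa^2$ can be replaced by $\kappa$ in Corollary 1.

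## A Proofs

### A.1 Basic Notations and Facts

Write $\operatorname{sig}(t)=1/(1+e^{-t})$. Let $G_\Sigma$ be the measure $\mathcal N(0,\Sigma)$, and let $G=G_I$. We use three published results.

- **(F1)** [4] If $K$ is a closed convex set with $0<G(K)<1$, then $x\mapsto\Phi^{-1}(G(K-x))$ is concave. This is Ehrhard's inequality applied to translates of $K$.
- **(F2)** [9] If $W$ is an integrable convex function of a Gaussian vector, then $\mathbb P(W\le\mathbb EW)\ge1/2$.
- **(F3)** [1] There is a random variable $R>0$ such that $\operatorname{sig}(t)=\mathbb P(t+RY\ge0)$ for all $t$, where $Y$ is an independent standard normal.

We also use the elementary tail bounds

$$\frac{e^{-t^2/2}}{\sqrt{2\pi}\,(1+t)}\le\Phi(-t)\le\frac12e^{-t^2/2},\qquad t\ge0. \tag{4}$$

The function $\psi$ is concave on $[0,1/2]$, because $\psi'(\Phi(t))=\kappa^{-1/2}e^{(1-1/\kappa)t^2/2}$ is non-increasing for $t\le0$.

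Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The prediction $p(C)$ depends on $C$ only through $\Pi C\Pi$. Under A2, let $\sigma^2$ be the least eigenvalue of this matrix on $\mathbf 1^\perp$. After replacing $C$ by $\Pi C\Pi+\sigma^2(I-\Pi)$, we may assume

$$\sigma^2I\preceq C\preceq\kappa\sigma^2I. \tag{5}$$

### A.2 Proof of Theorem 1

**(a)** Order the classes so that $f_1\ge\dots\ge f_n$, and let $i<j$. By A1, $p_{\gamma,j}$ equals the value that $p_{\gamma,i}$ takes after $f_i$ and $f_j$ are exchanged. This exchange does not raise the $i$-th logit and does not lower the $j$-th. Hence $p_{\gamma,j}\le p_{\gamma,i}$.

It remains to show that each sum $\sum_{i\le k}p_{\gamma,i}$ is non-increasing in $\gamma$. An exchangeable law is a mixture of uniform laws on the permutations of a fixed vector. It suffices to treat one such law, so we may differentiate under the expectation. With $s=\operatorname{softmax}(f+\gamma\xi)$,

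$$\frac{d}{d\gamma}p_{\gamma,i}=\sum_jJ_{ij},\qquad J_{ij}=\mathbb E[s_is_j(\xi_i-\xi_j)]=-J_{ji}.$$

Fix $i<j$. Let $Q=\sum_le^{f_l+\gamma\xi_l}$, and let $Q'$ be the same sum with $\xi_i$ and $\xi_j$ exchanged. Averaging over this exchange gives

$$J_{ij}=\tfrac12\,\mathbb E\Bigl[e^{f_i+f_j+\gamma(\xi_i+\xi_j)}(\xi_i-\xi_j)\bigl(Q^{-2}-Q'^{-2}\bigr)\Bigr].$$

Since $Q-Q'=(e^{f_i}-e^{f_j})(e^{\gamma\xi_i}-e^{\gamma\xi_j})$, we have $(\xi_i-\xi_j)(Q-Q')\ge0$. Thus $J_{ij}\le0$. By antisymmetry,

$$\frac d{d\gamma}\sum_{i\le k}p_{\gamma,i}=\sum_{i\le k<j}J_{ij}\le0.$$

**(b)** If $\kappa(C)=1$, we may take $C=\sigma^2I$ by (5), and part (a) gives statement 2. Statement 2 clearly implies statement 3. Since $\kappa(C)=1$ is automatic for $n=2$, assume now that statement 3 holds and $n\ge3$.

Fix distinct $i,j,l$. Set these three logits to $0$ and send the others to $-\infty$. The limit of $p(C)$ is supported on three classes and has $H_\alpha\ge\log3$, so it is uniform on them. Put $X=\xi_i-\xi_j$ and $W=(\xi_i+\xi_j)/2-\xi_l$. In the limit,

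$$0=p_i-p_j=\mathbb E\,\frac{2\sinh(X/2)}{2\cosh(X/2)+e^{-W}}. \tag{6}$$

Let $d_{ij}=\operatorname{Var}(\xi_i-\xi_j)$, so that $\operatorname{Cov}(X,W)=(d_{il}-d_{jl})/2$. Suppose this covariance is nonzero. Then $X$ is non-degenerate, and $W=\beta X+W'$ with $\beta\ne0$ and $W'$ independent of $X$. Pairing $X$ with $-X$ turns the expectation in (6) into

$$\mathbb E\left[\sinh\frac{|X|}2\left(\frac1{2\cosh(X/2)+e^{-\beta|X|-W'}}-\frac1{2\cosh(X/2)+e^{\beta|X|-W'}}\right)\right].$$

The integrand almost surely has the strict sign of $\beta$, which contradicts (6).

Hence $d_{il}=d_{jl}$ for all distinct $i,j,l$, so all off-diagonal $d_{ij}$ equal one number $d$. It follows that $\Pi C\Pi=-\frac12\Pi(d_{ij})\Pi=\frac d2\Pi$, that is, $\kappa(C)=1$. ∎

### A.3 Proofs of Theorem 2(a), Proposition 1 and Corollary 1

**Lemma 2.** *Let $K$ be closed and convex with $0<G(K)<1$, and let $I\preceq\Sigma\preceq\kappa I$. Then $G_\Sigma(K)^\kappa\le G(K)$. If $G(K)\le1/2$, then also $G_\Sigma(K)\le\psi(G(K))$.*

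*Proof.* The function $g(x)=\Phi^{-1}(G(K-x))$ is smooth, and it is concave by (F1). Let $v=\nabla g(0)$. For a unit vector $u$ and $Z\sim G$,

$$\Phi'(g(0))\,\langle v,u\rangle=\mathbb E[\langle Z,u\rangle\mathbf 1_K(Z)]\le\Phi'(g(0)).$$

The inequality holds because, among sets of measure $G(K)$, the expectation is largest for the half-space $\{\langle x,u\rangle\ge-g(0)\}$. Thus $\|v\|\le1$.

Let $\zeta\sim\mathcal N(0,\Sigma-I)$. By concavity of $g$,

$$G_\Sigma(K)=\mathbb E\,\Phi(g(\zeta))\le\mathbb E\,\Phi\bigl(g(0)+\langle v,\zeta\rangle\bigr)=\Phi\Bigl(\frac{g(0)}{\sqrt{1+\tau}}\Bigr),$$

where $\tau=v^\top(\Sigma-I)v\in[0,\kappa-1]$.

If $g(0)\ge0$, this is at most $G(K)$, which gives the first claim. If $g(0)\le0$, it is at most $\psi(G(K))=\Phi(-t)$, where $t=-g(0)/\sqrt\kappa$. In that case (4) gives

$$\Phi(-t)^\kappa=\int_t^\infty\kappa\,\Phi(-y)^{\kappa-1}\Phi'(y)\,dy\le\kappa2^{1-\kappa}\int_t^\infty\Phi'(\sqrt\kappa\,y)\,dy=\sqrt\kappa\,2^{1-\kappa}G(K).$$

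Since $\sqrt\kappa\,2^{1-\kappa}\le1$ for $\kappa\ge1$, the first claim holds here too. ∎

**Lemma 3.** *Let $C_0$ be positive definite, and let $C_0\preceq C\preceq\kappa C_0$. Then $p_i(C)^\kappa\le p_i(C_0)$ for every $i$. If $q_i\le1/2$, then also $p_i(C)\le\psi(p_i(C_0))$.*

*Proof.* We have $\operatorname{softmax}_i(x)=\operatorname{sig}(u_i(x))$, where

$$u_i(x)=x_i-\log\sum_{j\ne i}e^{x_j}$$

is concave. For $r>0$, define

$$K_r=\{(x,y)\in\mathbb R^{n}\times\mathbb R:\ u_i(f+C_0^{1/2}x)+ry\ge0\}.$$

This set is closed and convex, and $0<G(K_r)<1$. Let $\Sigma=\operatorname{diag}(C_0^{-1/2}CC_0^{-1/2},1)$, so that $I\preceq\Sigma\preceq\kappa I$. By (F3),

$$p_i(C_0)=\mathbb E\,G(K_R),\qquad p_i(C)=\mathbb E\,G_\Sigma(K_R).$$

Jensen's inequality and Lemma 2 give $p_i(C)^\kappa\le\mathbb E[G_\Sigma(K_R)^\kappa]\le p_i(C_0)$.

If $q_i\le1/2$, then $u_i(f)\le0$. By concavity, every $K_r$ lies in the half-space

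$$\{\langle\nabla u_i(f),C_0^{1/2}x\rangle+ry\ge0\},$$

so $G(K_r)\le1/2$. Lemma 2 and the concavity of $\psi$ on $[0,1/2]$ give $p_i(C)\le\mathbb E\,\psi(G(K_R))\le\psi(p_i(C_0))$. ∎

**Proof of Theorem 2(a).** Assume (5), and let $\bar p=p(\sigma^2I)$. Lemma 3 gives $p_i^\kappa\le\bar p_i$, and Theorem 1 gives $\bar p\prec q$. Therefore

$$\sum_ip_i^{\alpha\kappa}\le\sum_i\bar p_i^{\,\alpha}\le\sum_iq_i^\alpha.$$

Taking logarithms gives $(\alpha\kappa-1)H_{\alpha\kappa}(p)\ge(\alpha-1)H_\alpha(q)$. The case $\alpha=\infty$ follows by taking limits. ∎

**Proof of the bound in Proposition 1.** If $q_{\max}\le1/2$, then Lemma 3 and $\bar p\prec q$ give $p_i\le\psi(\bar p_i)\le\psi(q_{\max})$.

For the other case, concavity gives $p_i\le\mathbb E\operatorname{sig}(u+X)$, where $u=u_i(f)$ and $X=\langle\nabla u_i(f),\xi\rangle$. Since $X$ is symmetric,

$$\mathbb E\operatorname{sig}(u+X)=\frac12+\frac12\,\mathbb E\,\frac{\sinh u}{\cosh u+\cosh X}\le\max\Bigl(\frac12,\,q_i\Bigr).\qquad∎$$

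**Proof of Corollary 1.** As in Theorem 2(a), it suffices to show that $\sum_ip_i(t'C)^{\alpha\kappa^2}\le\sum_ip_i(tC)^\alpha$ for finite $\alpha>1$. For $t=0$ this follows from (3). For $0<t\le t'\le\kappa t$ it follows from Lemma 3.

Otherwise $t>0$ and $t'>\kappa t$. Assuming (5),

$$\sum_ip_i(t'C)^{\alpha\kappa^2}\le\sum_ip_i(t'\sigma^2I)^{\alpha\kappa}\le\sum_ip_i(\kappa t\sigma^2I)^{\alpha\kappa}\le\sum_ip_i(tC)^\alpha.$$

The middle step is Theorem 1. The outer steps are Lemma 3, the last one with $tC\preceq\kappa t\sigma^2I\preceq\kappa tC$. ∎

### A.4 Proof of Theorem 2(b) and (c)

Assume (5), and let $s=\operatorname{softmax}(f+\xi)$. Define

$$\iota=\mathbb E\,\mathrm{KL}(s\,\|\,p)=H_1(p)-\mathbb EH_1(s)\in[0,H_1(p)].$$

This is the mutual information between the noise and a class drawn from $s$.

**Lemma 4.** *If $q_i\le e^{-\iota}$, then $p_i\ge q_i/D(\iota)$.*

*Proof.* Put $b=\sqrt{2\kappa\iota}$ and $F=\mathbb E\log\sum_jq_je^{\xi_j}$. We first show that

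$$F\le\sigma b-\iota. \tag{7}$$

For $\lambda>0$, the Gibbs variational inequality gives

$$\lambda\langle s,\xi\rangle\le\mathrm{KL}(s\,\|\,p)+\log\sum_jp_je^{\lambda\xi_j}.$$

Take expectations, and use Jensen's inequality and $\operatorname{Var}\xi_j\le\kappa\sigma^2$. This gives $\lambda\,\mathbb E\langle s,\xi\rangle\le\iota+\lambda^2\kappa\sigma^2/2$. Optimizing over $\lambda$ yields $\mathbb E\langle s,\xi\rangle\le\sigma b$, as in [16]. Inequality (7) now follows from the identities

$$\log\sum_jq_je^{\xi_j}=\langle s,\xi\rangle-\mathrm{KL}(s\,\|\,q),\qquad\mathbb E\,\mathrm{KL}(s\,\|\,q)=\iota+\mathrm{KL}(p\,\|\,q).$$

Next write $\xi=\sigma Z+\zeta$, where $Z\sim G$ and $\zeta\sim\mathcal N(0,C-\sigma^2I)$ are independent. Then

$$s_i=\operatorname{sig}(\log q_i+\sigma Z_i-W),\qquad W=\log\sum_{j\ne i}q_je^{\xi_j}-\zeta_i.$$

The variable $W$ is a convex function of a Gaussian vector, is independent of $Z_i$, and satisfies $\mathbb EW\le F$. By (F2), the event $\{W\le F,\ Z_i\ge b\}$ has probability at least $\Phi(-b)/2$.

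On this event, (7) gives $\sigma Z_i-W\ge\iota$. Since $q_ie^\iota\le1$, we get $s_i\ge\operatorname{sig}(\log q_i+\iota)\ge q_ie^\iota/2$. By (4),

$$p_i\ge\frac14\,q_ie^\iota\,\Phi(-b)\ge\frac{q_i\,e^{-(\kappa-1)\iota}}{4\sqrt{2\pi}\,(1+b)}\ge\frac{q_i}{D(\iota)}.\qquad∎$$

In both remaining parts $\alpha\le1$, so $\iota\le H_1(p)\le a$. Hence $1\le D(\iota)\le D(a)$.

**Proof of (b).** Let $\eta(x)=-x\log x$. We split $H_1(q)=\sum_i\eta(q_i)$ into three parts.

- The classes with $q_i>e^{-\iota}$ contribute at most $\iota\le a$.
- At most two of the other classes have $p_i>1/e$. They contribute at most $2/e<1$.
- Each remaining class satisfies $q_i/D(a)\le p_i\le1/e$, by Lemma 4. Since $\eta$ increases on $[0,1/e]$, we have $\eta(p_i)\ge\eta(q_i/D(a))\ge\eta(q_i)/D(a)$. These classes contribute at most $aD(a)$.

Adding the three parts gives the claim. ∎

**Proof of (c).** The classes with $q_i>e^{-\iota}$ contribute at most $e^{(1-\alpha)\iota}$ to $\sum_iq_i^\alpha$. By Lemma 4, the others contribute at most $D(a)^\alpha\sum_ip_i^\alpha$. Therefore

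$$e^{(1-\alpha)H_\alpha(q)}\le e^{(1-\alpha)a}\bigl(1+D(a)^\alpha\bigr)\le2D(a)^\alpha e^{(1-\alpha)a}.$$

Taking logarithms gives the claim. ∎
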